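# Can Honeypots Replace the Tap? Trading Breaches for False Alarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the attack game of Valizadeh and van Dijk, a defender collects attack samples from a tap in front of its filter and from honeypots behind it. We ask whether the second channel can replace the first. The defender may run any learning algorithm for a signature class of finite VC dimension. Attack and benign payloads come from two fixed unknown distributions that some signature separates. Benign traffic is seen only through false alarms, and the attacker chooses when to attack.

Over $T$ packets, a tap of any fixed positive rate holds an obliviously scheduled attack to $O(\log T)$ compromised nodes, with polylogarithmically many false alarms. Honeypots alone cannot do this, already for a class of VC dimension at most six. Given a budget of $\exp((\ln T)^\beta)$ false alarms, $0<\beta<1$, honeypots hold the attacker to $(\log T)^{2-\beta+o(1)}$ nodes for every class of finite VC dimension, even under adaptive timing. No smaller exponent is valid for all such classes.

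## 1 Introduction

A defense system that generates signatures automatically needs samples of the attack. A network tap supplies samples whether or not the filter would have stopped them. A honeypot supplies only those that got through. As the filter improves, honeypot samples become rarer, but each one exposes an actual weakness. It is not obvious which effect prevails.

Valizadeh and van Dijk [1] include both channels in their Markov game. They call for guarantees of the form
$$w(k,T)\le \mathrm{poly}(T)\,2^{-\Omega(k)}, \tag{1}$$
where $w(k,T)$ is the probability that an attacker with budget $T$ compromises $k$ nodes. We refer to (1) as *containment*. Their containment theorem needs a positive tap rate $\gamma$, and the honeypot rate $h$ does not appear in it. So what can honeypots achieve when $\gamma=0$?

**Our Approach.** The learning rate $f(l)$ of [1] depends only on the number $l$ of samples, so it cannot distinguish the two kinds. We replace it by an actual learner. We also add benign traffic, without which the defender could block everything. This brings in two quantities that the Markov game does not track: the false alarms and the attacker's tempo.

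**Contributions & Results.** Let the signature class have VC dimension $d$. The tap, honeypot and compromise probabilities are constants.

- *A tap contains.* If $\gamma>0$, then (1) holds against every oblivious schedule, with $O(d\log^5T)$ false alarms (Theorem 1).
- *Honeypots contain at a price.* For each $r\ge1$, a simple honeypot-only defender loses $O(dr\log(2r)\log T)$ nodes and raises $T^{1/r}\,\mathrm{poly}(d,r,\log T)$ false alarms, with high probability, against every adaptive schedule. For constant $r$ it satisfies (1) (Theorem 2).
- *The price is necessary.* There are fixed classes on which a publicly announced pattern of bursts and lulls defeats every honeypot-only defender with a small false alarm budget (Theorem 3). With budget $\exp((\ln T)^\beta)$, $0<\beta<1$, the exponent of $\log T$ in the damage has supremum exactly $2-\beta$ over classes of finite VC dimension (Corollary 1).

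In this range, and at the level of worst-case exponents, the law for honeypots is
$$(\text{compromised nodes})\times\log(\text{false alarms})\approx\log^2T .$$
The results concern information, not running time, and the hard classes are built for the purpose.

**Paper Organization.** Section 2 covers earlier work and Section 3 defines the game. Section 4 states the theorems, and Section 5 applies them to two scenarios. Section 6 lists open problems. The proofs are in Appendix A.

## 2 Background and Related Work

The game in [1] and its differential-equation counterpart [2] take the learning rate as given and do not charge for false alarms. Venkataraman, Blum and Song [3] prove lower bounds on the two kinds of error for signature learners that face adversarially chosen samples. Our attacker is weaker: it draws payloads from one fixed distribution and controls only their timing.

A learner that sees every label makes $O(d\log T)$ expected mistakes on an i.i.d. stream [4]. Wu, Grama and Szpankowski [5] treat changing distributions, again with full feedback.

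A learner that sees only its own errors on an i.i.d. stream is asking equivalence queries with random counterexamples. Building on Bshouty and Gavinsky [6], Głuch and Urbanke [7] show that $O((d+\log(1/\delta))\log^9(1/\varepsilon))$ such queries give error $\varepsilon$ with confidence $1-\delta$. This is the closest earlier result we know. It fixes the proportion of the two labels and counts both kinds of error together. We let the proportion vary, separate the two kinds, and prove a lower bound with a matching exponent. Braverman et al. [8] study more general counterexample generators, with bounds in terms of the Littlestone dimension, which can be infinite when $d$ is finite.

Goel et al. [9] introduced prediction with abstention under adversarial injections. For a *known* clean distribution, Blanchard et al. [10] achieve $O(d\log T)$ mistakes and $O(1)$ expected clean abstentions, updating only on mistakes. Reading "abstain" as "block", this shows that our lower bound needs the benign distribution to be unknown.

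Several tools are borrowed. Lemma 3 adapts the classical double-sample argument (see [11]) to sets that shrink adaptively. Applying such a bound inside the error region of an earlier predictor is an idea of Simon [12] and Hanneke [13]. Our tap defender uses Freund's boost-by-majority [14]. The lower bound uses Shamir's secret sharing [15] with threshold two.

## 3 Game Modeling

### 3.1 The Game with a Learning Defender

**[Game Setup]** Let $X$ be a countable set of payloads. Let $\mathcal C$ be a class of subsets of $X$, called *signatures*, with VC dimension at most $d$, where $d\ge1$. An *instance* is a triple $(c^*,\mu_+,\mu_-)$. Here $c^*\in\mathcal C$, the attack distribution satisfies $\mu_+(c^*)=1$, and the benign distribution satisfies $\mu_-(c^*)=0$.

Packets arrive one at a time. Each has a sign $\tau\in\{+,-\}$ and a payload drawn afresh from $\mu_\tau$. The game stops after at most $T\ge2$ packets, counting both signs.

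**[Attacker]** A *schedule* determines the arrival times and signs. An *adaptive* schedule may depend on the entire past, including the filter. An *oblivious* schedule may be random but is independent of all other randomness. A *Poisson schedule* is an oblivious schedule of finite duration in which benign packets arrive at rate $1$ and attack packets arrive at a deterministic, piecewise constant rate.

Each attack packet is aimed at a vulnerable node with probability $p>0$, at a honeypot with probability $h$, and otherwise at neither. Independently, it is tapped with probability $\gamma$. These marks are independent of the payload and of the past.

**[Defender]** The defender maintains a filter $g:X\to[0,1]$, which blocks payload $x$ with probability $g(x)$. An attack packet that passes is a *miss*. A miss aimed at a vulnerable node compromises one node. A blocked benign packet is a *false alarm*.

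Three kinds of packets are reported to the defender, with payload and sign: tapped attack packets, misses aimed at a honeypot, and false alarms. Other packets leave no trace. The defender knows $\mathcal C$ and $T$ but not the instance. Its filter may depend on the clock, its own coins and all earlier reports.

We write $w(k,T)$ for the probability that at least $k$ nodes are compromised.

### 3.2 Relation to the Markov Model

Suppose the detection probability $\int g\,d\mu_+$ is a fixed function $f(l)$ of the number of reported attack packets. Then the attack packets drive exactly the Markov chain of [1], with $p_i=p$.

For $\gamma=0$, a transition of that chain other than a self-loop advances the attacker with probability $p/(p+h)$, whatever $f$ is. Each honeypot sample thus costs $p/h$ nodes on average. The issue is how many samples a learner must buy.

## 4 Security Analysis

### 4.1 Containment with a Tap

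**Theorem 1 (Tap).** *Let $\gamma>0$. There is a defender such that, for every instance and every oblivious schedule,*
$$w(k,T)\le 2\,T^{6d}\Big(1+\frac{\gamma}{2p}\Big)^{-k/65}\qquad\text{for all }k.$$
*With probability at least $1-2/T$, it raises $O(d\log^5T)$ false alarms.*

As in [1], the tap supplies attack samples only.

### 4.2 Containment with Honeypots

The next defender keeps a ladder of filters. After each honeypot report it blocks everything, and it relaxes one step at a time as false alarms come in. A payload once blocked at some level remains blocked at that level.

> **Algorithm 1: Lockdown$(r,m)$**
>
> 1. Set $B_0=X$, $B_1=\dots=B_r=\emptyset$, and the level $j=0$.
> 2. At all times, block exactly $B_j$.
> 3. On a honeypot report, store its payload and set $j\leftarrow0$.
> 4. When $j<r$ and the present visit to level $j$ has produced $m$ false alarms, choose $c\in\mathcal C$ that contains all stored honeypot payloads and none of these $m$ payloads. Set $B_{j+1}\leftarrow B_{j+1}\cup(B_j\cap c)$ and $j\leftarrow j+1$.

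The choice in step 4 is always possible, because $c^*$ qualifies.

**Theorem 2 (Lockdown).** *Let $h>0$, let $r\ge1$ be an integer, and put $M=\lceil40\,rd\log_2(64r)\log_2T\rceil$. There is an $m=m(d,r,T)$ such that, for every instance and every adaptive schedule, Lockdown$(r,m)$ satisfies*
$$w(k,T)\le(r+1)\,T^{d\log_2(64r)}\Big(1+\frac h{2p}\Big)^{-k/(33r)}\qquad\text{for all }k.$$
*With probability at least $1-(r+3)/T$, it raises $O(T^{1/r}M^3\log M)$ false alarms.*

In particular, fewer than $M/\log_2(1+h/2p)$ nodes are compromised, except with probability $(r+1)/T$.

### 4.3 Bursty Attacks

**Theorem 3 (Lower Bound).** *For all integers $u,v\ge1$ there is a class $\mathcal C_{u,v}$ of VC dimension at most $u+v+3$ with the following property. Let $\gamma=0$. Let $a\ge2$, $F\ge1$ and $T$ be integers, put $n=a^{u+v}$, and suppose that*
$$\ln T\ge\max\big\{(ua+3)\,a^v\ln(600n^3),\ \ (3a^u+va)\ln(600n^2F)\big\}. \tag{2}$$
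*Then there is a Poisson schedule such that every defender, on some instance, has at least $n$ misses or at least $F$ false alarms with probability at least $0.95$. This holds even if the defender knows the rates and every miss is reported.*

The marks of successive misses are independent. So, by a Chernoff bound, with probability at least $0.95-e^{-pn/8}$ the defender loses $pn/2$ nodes or raises $F$ false alarms.

The attack is a sequence of $n$ puzzles, each of which costs one miss. To keep the VC dimension small, the payloads of later puzzles carry secret shares of the answers to earlier ones. A defender who could read these shares would skip ahead.

At the current rates, however, each future share is either too rare to occur or buried among many decoys of the same sign. Without a tap, the only way to read a packet is to mishandle it, so searching the decoys is too expensive. The attack rate and the benign rate each offer a logarithmic number of scales, and the construction uses almost their product.

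### 4.4 Capacity Region

In the language of [1], a budget $T=2^t$ gives winning probability at most $2^{-s}$ whenever
$$\begin{aligned}
k\log_2(1+\gamma/2p)&\ge65\,(s+6dt+1)&&\text{(tap, oblivious schedules)},\\
k\log_2(1+h/2p)&\ge33r\,\big(s+dt\log_2(64r)+\log_2(r+1)\big)&&\text{(Lockdown, all schedules)}.
\end{aligned}$$
The honeypot region shrinks as $r$ grows, that is, as fewer false alarms are tolerated. In the following range this loss is unavoidable.

**Corollary 1 (Worst-Case Exponent).** *Fix $p,h>0$, $\gamma=0$ and $0<\beta<1$. Let $F=\lceil\exp((\ln T)^\beta)\rceil$.*

1. *For every class of finite VC dimension, some defender loses $O((\ln T)^{2-\beta}\ln\ln T)$ nodes and raises fewer than $F$ false alarms with probability $1-o(1)$, uniformly over instances and adaptive schedules.*
2. *For every $\eta>0$ there is a class of finite VC dimension for which the following holds for all large $T$. Under some Poisson schedule, every defender, on some instance, loses at least $(\ln T)^{2-\beta-\eta}$ nodes or raises at least $F$ false alarms with probability at least $0.9$.*

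Thus $T^\varepsilon$ false alarms buy containment from honeypots for every fixed $\varepsilon>0$, while $\exp((\ln T)^{0.99})$ false alarms in general do not.

## 5 Case Studies

### 5.1 A Polylogarithmic False Alarm Budget

With $r=\lceil\ln T/\ln\ln T\rceil$, Lockdown loses $O(d\log^2T)$ nodes and raises $\mathrm{poly}(d,\log T)$ false alarms, with high probability.

Conversely, fix $u\ge2$ and any constant $C>0$, and put $v=u-1$ and $F=\lceil(\ln T)^C\rceil$. For $a\le\ln T$, both terms in (2) are $O(a^u\ln\ln T)$. So on a class of VC dimension at most $2u+2$, a honeypot-only defender can be forced to raise $F$ false alarms or lose
$$\Omega\big((\ln T/\ln\ln T)^{2-1/u}\big)$$
nodes.

For $u=2$ the dimension is at most six and the damage is $(\log T)^{3/2-o(1)}$. On the same class and schedule, Theorem 1 gives damage $O(\log T)$ with $O(\log^5T)$ false alarms. Tapping one attack packet in a million is therefore asymptotically better here than being told of every miss.

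### 5.2 Several Attack Vectors

Suppose the attacker switches adaptively among $A$ distributions supported on $c^*$. The composition theorem of [1] assumes a separate learning process for each vector. Lockdown does not need to know which vector produced a sample.

Indeed, bound (4) in Appendix A.3 applies to each vector separately, with the same proof. Summing the $A$ bounds gives
$$w(k,T)\le(Ar+1)\,T^{d\log_2(64r)}(1+h/2p)^{-k/(33Ar)}.$$
The false alarm bound holds with $AM$ in place of $M$ and failure probability $(Ar+3)/T$.

## 6 Concluding Remarks and Future Directions

Samples taken before and after the filter are not interchangeable. Against an attacker who varies its tempo, relying on the latter can cost almost a factor $\log T/\log F$ in damage, where $F$ is the false alarm budget.

Several questions remain.

- The exponent $2-\beta$ is a supremum over classes. We do not know the exact exponent for a given $d$.
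- We have not settled whether some budget $T^{o(1)}$ always permits containment by honeypots.
- Theorem 1 is proved for oblivious schedules only.
- Theorem 3 uses rates that vary over many orders of magnitude. It says nothing about constant-rate attacks or about specific practical signature classes.

## References

1. S. Valizadeh, M. van Dijk. Toward a theory of cyber attacks. arXiv:1901.01598, 2019.
2. S. Valizadeh, M. van Dijk. On the convergence rates of learning-based signature generation schemes to contain self-propagating malware. arXiv:1905.00154, 2019.
3. S. Venkataraman, A. Blum, D. Song. Limits of learning-based signature generation with adversaries. NDSS 2008.
4. D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation* 115, 1994.
5. C. Wu, A. Grama, W. Szpankowski. Online learning in dynamically changing environments. COLT 2023.
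6. N. Bshouty, D. Gavinsky. PAC = PAExact and other equivalent models in learning. FOCS 2002.
7. G. Głuch, R. Urbanke. Adversarial robustness: what fools you makes you stronger. arXiv:2102.05475, 2021.
8. M. Braverman, R. Livni, Y. Mansour, S. Moran, K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.
9. S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. NeurIPS 2023.
10. M. Blanchard, E. Edelman, S. Goel, S. Narayanan, J. Yu. Tight mistake–abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.
11. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36, 1989.
12. H. U. Simon. An almost optimal PAC algorithm. COLT 2015.
13. S. Hanneke. Refined error bounds for several learning algorithms. *Journal of Machine Learning Research* 17, 2016.
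14. Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation* 121, 1995.
15. A. Shamir. How to share a secret. *Communications of the ACM* 22, 1979.

## A Proofs

### A.1 Three Lemmas

Fix one kind of mark: either "tapped", with probability $\kappa=\gamma$, or "aimed at a honeypot", with probability $\kappa=h$. The *hazard* $\Lambda$ is the sum, over marked attack packets, of the miss probability $q=1-\int g\,d\mu_+$ of the filter in force when the packet arrives.

**Lemma 1.** *Let $s>0$.*

*(a) Except with probability $e^{-s}$, fewer than $(\Lambda+s)/\ln(1+\kappa/2p)$ nodes are compromised.*

*(b) Take a finite sequence of events, and let $\Lambda'$ be the sum of their conditional probabilities given the past. Except with probability $e^{-s}$, fewer than $(\Lambda'+s)/\ln2$ of them occur.*

*Proof.* (a) Put $\vartheta=\kappa/2p$. For one attack packet, let $\xi$ indicate a compromise and $\chi$ the mark. Then
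$$(1+\vartheta)^\xi e^{-q\chi}\le(1+\vartheta\xi)(1-q\chi/2)\le1+\vartheta\xi-q\chi/2 .$$
The right side has conditional mean $1+\vartheta pq-\kappa q/2=1$. So the product of the left sides has mean at most $1$, and Markov's inequality applies.

(b) Argue in the same way, using $\mathbb E\,2^\xi\le e^q$ for an indicator $\xi$ of mean $q$. ∎

**Lemma 2 (Net Theorem [11]).** *Let $0<\delta,\zeta<1$ and*
$$m(\delta,\zeta)=\big\lceil(8/\delta)\big(d\log_2(13/\delta)+\log_2(2/\zeta)\big)\big\rceil .$$
*Draw $m(\delta,\zeta)$ independent points from a distribution $\nu$. With probability at least $1-\zeta$, every $c\in\mathcal C$ that contains none of them has $\nu(c)\le\delta$.*

The false alarms of a fixed filter $g$ are independent draws from the distribution proportional to $g\mu_-$. We may draw them in advance when $g$ is installed. Lemma 2 therefore applies even if their collection can be interrupted.

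**Lemma 3 (Shrinking Sets).** *Let $x_1,\dots,x_n$ be independent draws from $\mu$. Let $A_1\supseteq\dots\supseteq A_{n+1}$, where $A_t$ is a function of $x_1,\dots,x_{t-1}$. Put*
$$W=n\sup_c\mu(A_{n+1}\setminus c),$$
*where $c$ ranges over the signatures that contain every $x_t$ with $x_t\in A_t$. For each $\rho\ge1$ there is a function $Y\ge0$ of $x_1,\dots,x_n$ such that*
$$W\le\frac8\rho\,n\mu(A_1)+4d\ln\rho+8+Y\qquad\text{and}\qquad\mathbb E\,e^{Y/8}\le2 .$$

*Proof.* Put $U=n\mu(A_1)$ and let $y\ge8$. Draw $n$ further points, called ghosts. Let $\mathcal E$ be the event that, for some admissible $c$, at least $y/2$ ghosts lie in $A_{n+1}\setminus c$. By Chebyshev's inequality, $\Pr(W>y)\le2\Pr(\mathcal E)$.

Generate the $2n$ points by drawing $2n$ independent balls from $\mu$ and ordering them at random. Condition on the balls, and let $Z$ of them lie in $A_1$. By Sauer's lemma, the sets $A_1\setminus c$ cut out at most $\sum_{i\le d}\binom Zi$ sets $E$ of balls.

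Fix one such $E$, and suppose that it witnesses $\mathcal E$. Before each draw $t\le n$, at least $y/2$ undrawn balls of $E$ lie in $A_t$, because $A_t\supseteq A_{n+1}$. Draw $t$ avoids all of them, because $c$ is admissible. The probability that this happens $n$ times in a row is at most $(1-y/4n)_+^n\le e^{-y/4}$. Moreover,
$$\mathbb E\sum_{i\le d}\binom Zi\le\sum_{i\le d}\frac{(2U)^i}{i!}\le\rho^de^{2U/\rho}.$$
Hence $\Pr(W>y)\le2\rho^de^{2U/\rho-y/4}$.

Let $Y$ be the positive part of $W-8U/\rho-4d\ln\rho-8$. Then $\Pr(Y>y')\le e^{-y'/4}$ for all $y'\ge0$, which gives $\mathbb E\,e^{Y/8}\le2$. ∎

### A.2 Containment with a Tap – Proof of Theorem 1

**The defender.** Let $x_1,x_2,\dots$ be the tapped payloads. Group them into batches $S_e=(x_t:2^e\le t<2^{e+1})$ for $e\ge0$. When $S_e$ is complete, start a *booster* for it.

A packet is blocked if any booster blocks it. Each booster has its own coins, and it uses only its own batch and the false alarms that it blocked itself.

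Put $H=\lceil8\ln T\rceil$, $R=\lceil\log_2T\rceil$ and $\delta=1/(2H)$. Let
$$m=m\Big(\delta,\frac1{T(R+1)RH}\Big)=O(d\log^2T),\qquad \phi_i(y)=\Pr\big(y+\mathrm{Bin}(H-i,1/4)>H/2\big).$$

A booster holds a set $G$, initially $X$, and runs $R$ rounds. Each round chooses signatures $c_1,\dots,c_H$ in turn. Let $y_i(x)$ be the number of $c_1,\dots,c_i$ that contain $x$, and put
$$g_i(x)=\phi_i(y_{i-1}(x)+1)-\phi_i(y_{i-1}(x))\in[0,1].$$
In step $i$, the booster uses the filter $\max(1_G,g_i)$ until it has $m$ false alarms. By a fixed rule, it then chooses a signature $c_i$ that contains its batch and avoids those false alarms.

At the end of the round, $G$ is replaced by $\{x:y_H(x)>H/2\}$. After $R$ rounds the booster simply blocks $G$.

**False alarms.** There are at most $R+1$ boosters. So, except with probability $1/T$, Lemma 2 gives in every step
$$\int_{c_i}g_i\,d\mu_-\le\delta\Big(\mu_-(G)+\int g_i\,d\mu_-\Big).$$
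Since $\phi_{i-1}(y)=\tfrac34\phi_i(y)+\tfrac14\phi_i(y+1)$, we have
$$\phi_i(y_i(x))-\phi_{i-1}(y_{i-1}(x))=g_i(x)\big(1_{c_i}(x)-\tfrac14\big).$$
Because $\delta\le1/4$, the $\mu_-$-integral of this increment is at most $\delta\mu_-(G)$.

Hoeffding's inequality gives $\phi_0(0)\le e^{-H/8}\le1/T$, and $\phi_H(y_H(\cdot))$ is the indicator of the new set. Thus $\mu_-(G_{\rm new})\le1/T+\mu_-(G)/2$, and a finished booster has $\mu_-(G)\le3/T$.

By Lemma 1(b), finished boosters cause $O(\log T)$ false alarms, except with probability $1/T$. Unfinished boosters cause at most $(R+1)RHm=O(d\log^5T)$.

**Compromises.** Condition on the schedule, the tap marks, the benign payloads and the boosters' coins. Since the schedule is oblivious, the $x_t$ remain independent draws from $\mu_+$. The state of booster $i$ at any time is now a function of $S_i$ alone.

Let $2^{e+1}\le t<2^{e+2}$. When $x_t$ arrives, boosters $0,\dots,e$ are running, with current sets $G_{0,t},\dots,G_{e,t}$. For $-1\le i\le e$ put
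$$U_{i,t}=2^i\mu_+\big(X\setminus(G_{0,t}\cup\dots\cup G_{i,t})\big).$$
Then $U_{-1,t}=1/2$, and the miss probability at this moment is at most $2^{-e}U_{e,t}$.

Given $S_0,\dots,S_{i-1}$, apply Lemma 3 to the batch $S_i$, with $\rho=64$ and all sets equal to $X\setminus(G_{0,t}\cup\dots\cup G_{i-1,t})$. Either $G_{i,t}=X$, or each point outside $G_{i,t}$ lies outside at least half of $H$ signatures that contain $S_i$. In both cases $U_{i,t}\le2W$. Therefore
$$U_{i,t}\le\tfrac12U_{i-1,t}+50d+2Y_{i,t},\qquad\text{and hence}\qquad U_{e,t}\le100d+2\sum_{i=0}^e2^{i-e}Y_{i,t}.$$
Here $Y_{i,t}$ is a function of $S_0,\dots,S_i$, and $\mathbb E[e^{Y_{i,t}/8}\mid S_0,\dots,S_{i-1}]\le2$.

At most $\log_2T$ values of $e$ occur. Summing over $t$ gives
$$\Lambda\le1+200d\log_2T+\sum_iZ_i ,$$
where $Z_i$ is a nonnegative combination of the $Y_{i,t}$ with total weight at most $\sum_{e\ge i}4\cdot2^{i-e}=8$.

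By convexity, $\mathbb E[e^{Z_i/64}\mid S_0,\dots,S_{i-1}]\le2$, so $\mathbb E\exp(\sum_iZ_i/64)\le T$. Except with probability $e^{-s}$, it follows that $\Lambda\le355d\ln T+64s$.

By Lemma 1(a), $w(k,T)\le2e^{-s}$ whenever $k\ln(1+\gamma/2p)\ge355d\ln T+65s$. Solving for $s$ proves the theorem; the bound is trivial if the solution is not positive. ∎

### A.3 Containment with Honeypots – Proof of Theorem 2

**The ladder.** Each $B_i$ only grows with time, and $B_0\supseteq B_1\supseteq\dots\supseteq B_r$ always holds.

Suppose the current level is $j$. Let $c_1,\dots,c_j$ be the signatures chosen on entering levels $1,\dots,j$ since the last reset. Then $B_i\supseteq B_{i-1}\cap c_i$ for $1\le i\le j$. If $x\notin B_j$, the least $i$ with $x\notin B_i$ therefore has $x\notin c_i$. Hence
$$X\setminus B_j\subseteq\bigcup_{i=1}^j\big((X\setminus B_i)\setminus c_i\big). \tag{3}$$

**One level.** Call an attack packet a *probe* if it is aimed at a honeypot, and let $\Lambda$ be the hazard of the probes. Fix $i\in\{1,\dots,r\}$.

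Take the payloads of the probes that arrive at levels $j\ge i$ from a separate i.i.d. list $x_1,x_2,\dots$. This does not change the law of the game. Condition on all other randomness.

When $x_t$ is about to be used, let $A_t$ be the current $X\setminus B_i$ and let $c^{(t)}$ be the current $c_i$. If $x_t$ is never used, put $A_t=\emptyset$ and $c^{(t)}=c^*$. Three facts hold.

- The sets $A_t$ decrease, and $A_t$ is a function of $x_1,\dots,x_{t-1}$.
- $\sum_t\mu_+(A_t)\le\Lambda$, since $B_j\subseteq B_i$ for $j\ge i$.
- If $x_t\in A_t$, then $x_t\in c^{(t')}$ for all $t'>t$. Indeed, this probe passes and is reported, so the level is reset and $c_i$ is chosen anew.

Put $\rho=64r$. For each power of two $n$ with $2n<T$, apply Lemma 3 to $x_{n+1},\dots,x_{2n}$, conditionally on $x_1,\dots,x_n$. Call the resulting variables $W_n$ and $Y_n$.

For $2n<t\le4n$, the first and third facts give $\mu_+(A_t\setminus c^{(t)})\le W_n/n$. Also, $n\mu_+(A_{n+1})\le2\sum_{n/2<t\le n}\mu_+(A_t)$, so these quantities sum over $n$ to at most $2\Lambda$.

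There are at most $\log_2T$ values of $n$, so $\mathbb E\exp(\sum_nY_n/8)\le T$. Except with probability $e^{-s}$, we obtain
$$\begin{aligned}
\sum_{t\le T}\mu_+(A_t\setminus c^{(t)})&\le2+2\sum_nW_n\\
&\le2+\frac{32}\rho\Lambda+(8d\ln\rho+16)\log_2T+16(\ln T+s)\\
&\le\frac\Lambda{2r}+16\,(d\ln\rho\,\log_2T+s).
\end{aligned}$$

**All levels.** By (3), $\Lambda$ is at most the sum of the left sides over $i=1,\dots,r$. So, except with probability $re^{-s}$,
$$\Lambda\le32r\,(d\ln\rho\,\log_2T+s). \tag{4}$$
Lemma 1(a) now gives $w(k,T)\le(r+1)e^{-s}$ whenever $k\ln(1+h/2p)\ge33r(d\ln\rho\,\log_2T+s)$. This is the stated bound, and it holds for every $m$.

**False alarms.** Take $s=\ln T$. By (4) and Lemma 1(b), there are fewer than $M$ resets, except with probability $(r+1)/T$. Each level is then visited at most $M$ times.

Put $\delta=T^{-1/r}/M$ and $m=m(\delta,1/(TMr))$. Except with probability $1/T$, the conclusion of Lemma 2 holds on the first $M$ visits to every level $j<r$. Each such visit then adds benign mass at most $\delta\mu_-(B_j)$ to $B_{j+1}$. By induction on $j$, we have $\mu_-(B_j)\le T^{-j/r}$ at all times.

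In particular $\mu_-(B_r)\le1/T$. By Lemma 1(b), level $r$ causes $O(\log T)$ false alarms, except with probability $1/T$. The other levels cause at most
$$Mrm=O\big(T^{1/r}M^2\,rd\log(MT)\big)=O(T^{1/r}M^3\log M).\qquad∎$$

### A.4 Bursty Attacks – Proof of Theorem 3

Throughout, put
$$K_+=n,\qquad K_-=F,\qquad\varepsilon=\frac1{100n^2},\qquad P=100T,\qquad Q_\tau=\frac{6K_\tau}\varepsilon .$$

**Scenarios.** A *scenario* $J$ consists of the following data:

- a finite payload set $X_J$ and a finite set $\Omega_J$ of worlds;
- for each world $\omega$, a labeling $c_\omega:X_J\to\{+,-\}$ and distributions $\mu^\omega_\pm$ with $\mu_\tau^\omega(c_\omega\ne\tau)\le1/P$;
- a number $n_J$ of *phases* $[i-1,i)$, and positive rates $\lambda^J_\pm(t)$ that are constant on each phase and do not depend on the world.

To play $J$, draw $\omega$ uniformly. Packets of sign $\tau$ arrive as a Poisson process of rate $\lambda^J_\tau(t)$, with payloads from $\mu_\tau^\omega$. An *error* is a passed $+$ packet or a blocked $-$ packet. All errors are reported, and nothing else is. The defender knows $J$ but not $\omega$.

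The defender is *broken* once it has made $K_+$ errors of sign $+$ or $K_-$ errors of sign $-$. It *wins* a phase if it has no miss in that phase and is unbroken at its end. We track three quantities.

- $\pi(J)$ is the supremum, over defenders and phases, of the probability of winning that phase.
- $L_\tau(J)=1+\ln V_\tau(J)/\ln Q_\tau$, where $V_\tau(J)=\int\lambda^J_\tau(t)\,dt$. We will always have $V_\tau(J)\ge1$.
- $\Delta(J)$ is the largest size of a *nearly shattered* set. This is a set on which the $c_\omega$ realize every labeling that uses each sign at least twice.

We use one fact about Poisson traffic. Suppose the traffic of sign $\tau$ includes a stream with rate $\lambda(t)$ and payload law $D$. Let $e_t(x)$ be the probability that the filter at time $t$ mishandles a packet of sign $\tau$ with payload $x$. Let $\theta$ be a stopping time no later than the break. Then
$$\mathbb E\int_0^\theta\lambda(t)\int e_t\,dD\,dt\le K_\tau, \tag{5}$$
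because the left side is the expected number of errors on that stream up to time $\theta$.

**The basic puzzle.** The scenario $J_0$ has one phase, and $X_{J_0}=\Omega_{J_0}=\{1,\dots,P\}$. In world $\omega$, only the point $\omega$ is labeled $+$. The attack payload is always $\omega$, and benign payloads are uniform. The rates are $\lambda_+=1/\varepsilon$ and $\lambda_-=F/\varepsilon^2$. Thus $L_\pm(J_0)\le3$ and $\Delta(J_0)\le3$.

We claim that $\pi(J_0)\le2\varepsilon$. Run the defender with the attack packets deleted. This run is independent of $\omega$ and of the attack times. By (5), its filters would block an expected number of at most $F\lambda_+/\lambda_-=\varepsilon$ attack packets before the break.

Some attack packet arrives, except with probability $e^{-1/\varepsilon}\le\varepsilon$. The real run agrees with the modified run until the first one does. So, except with probability $2\varepsilon$, that packet is missed or the defender is already broken.

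**Composition.** Given scenarios $J,J'$ and a sign $\sigma$, we define $I=J\triangleright_\sigma J'$. Take a prime $q\ge\max(P,|\Omega_J|,|X_{J'}|)$, and regard $\Omega_J$ and $X_{J'}$ as subsets of $\mathbb F_q$. Put
$$X_I=X_J\sqcup(X_{J'}\times\mathbb F_q),\qquad\Omega_I=\Omega_J\times\Omega_{J'}\times\mathbb F_q .$$
The world $(\omega,\omega',b)$ places $X_{J'}$ on a line of slope $\omega$, by the map $\psi(z)=(z,\omega z+b)$. It labels $X_J$ by $c_\omega$ and each point $\psi(z)$ by $c_{\omega'}(z)$. All other points get the label $\sigma$.

Let $\nu_\tau$ be the image of $\mu^{\omega'}_\tau$ under $\psi$. Let the *decoy* law $D$ be the average of $\nu_\sigma$ over uniform $(\omega',b)$. Under $D$, the second coordinate is uniform and independent of the first. So $D$ does not depend on $\omega$, and it gives each line mass $1/q\le1/P$.

Put $\alpha_\sigma=\varepsilon/K_\sigma$ and $\alpha_{-\sigma}=\varepsilon/V_{-\sigma}(J)$, and define
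$$\tilde\mu_\sigma=\mu^\omega_\sigma+\alpha_\sigma\nu_\sigma+D,\qquad\tilde\mu_{-\sigma}=\mu^\omega_{-\sigma}+\alpha_{-\sigma}\nu_{-\sigma}.$$

The scenario $I$ has $n_J+n_{J'}$ phases. The traffic of sign $\tau$ has intensity measure
$$\lambda_\tau^J(t)\,\tilde\mu_\tau\quad\text{for }t<n_J,\qquad\qquad\alpha_\tau^{-1}\lambda^{J'}_\tau(t-n_J)\,\tilde\mu_\tau\quad\text{for }t\ge n_J .$$
The total masses of $\tilde\mu_\sigma$ and $\tilde\mu_{-\sigma}$ are at most $3$ and $2$, and they do not depend on the world. Normalizing therefore gives a scenario.

**Lemma 4.** *For $I=J\triangleright_\sigma J'$:*

*(a) $\pi(I)\le2\varepsilon+\max\{\pi(J),\pi(J')\}$.*

*(b) $L_{-\sigma}(I)\le L_{-\sigma}(J)+L_{-\sigma}(J')$ and $L_\sigma(I)\le1+\max\{L_\sigma(J),L_\sigma(J')\}$.*

*(c) $\Delta(I)\le\max\{4,\ \Delta(J)+1,\ \Delta(J')\}$.*

*Proof of (a).* Call a packet *early* if it comes from a term $\nu_\pm$ before time $n_J$. The *ideal run* is the run with the early packets deleted. Let $\theta$ be the minimum of $n_J$ and the time at which the ideal run is broken.

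The expected number of early packets of sign $-\sigma$ is $\alpha_{-\sigma}V_{-\sigma}(J)=\varepsilon$.

Now test the early packets of sign $\sigma$ against the filters of the ideal run. Given the world, these packets are independent of that run. The expected number mishandled before $\theta$ is therefore
$$\alpha_\sigma\,\mathbb E\int_0^\theta\lambda^J_\sigma(t)\int e_t\,d\nu_\sigma\,dt .$$
The pair consisting of $\omega$ and the ideal run up to time $n_J$ is independent of $(\omega',b)$. So we may replace $\nu_\sigma$ by its average $D$. By (5), applied to the decoys, the expression is at most $\alpha_\sigma K_\sigma=\varepsilon$.

Correctly handled packets leave no trace. Hence, except with probability $2\varepsilon$, the real and ideal runs produce the same reports until the break or the end of play. In that case they win the same phases. It remains to bound the probability that the ideal run wins a given phase.

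Suppose the phase is among the first $n_J$. A defender for $J$ can simulate the ideal run by generating the decoys itself. Its errors are among those of the simulated run, so it wins the phase whenever that run does. The probability is thus at most $\pi(J)$.

Suppose instead that the phase is a later one. A defender for $J'$ can draw $\omega$ and $b$ itself and simulate the first $n_J$ phases of the ideal run. It then generates the $\mu^\omega_\pm$ traffic and the decoys, and it treats each real payload $z$ as the simulated filter treats $\psi(z)$. None of this requires $\omega'$. The probability is thus at most $\pi(J')$.

*Proof of (b).* From the definition,
$$V_{-\sigma}(I)\le2\big(V_{-\sigma}(J)+V_{-\sigma}(J)V_{-\sigma}(J')/\varepsilon\big)\le Q_{-\sigma}V_{-\sigma}(J)V_{-\sigma}(J'),$$
$$V_\sigma(I)\le3\big(V_\sigma(J)+K_\sigma V_\sigma(J')/\varepsilon\big)\le Q_\sigma\max\{V_\sigma(J),V_\sigma(J')\}.$$
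Take logarithms.

*Proof of (c).* Let $S$ be nearly shattered, with $|S|\ge5$. Put $S_1=S\cap X_J$ and $S_2=S\setminus S_1$. If $|S_2|\le1$, then $S_1$ is nearly shattered in $J$, so $|S|\le\Delta(J)+1$.

Otherwise fix two points of $S_2$. A world that labels both $-\sigma$ has its line through both, and this determines $\omega$ and $b$.

Suppose there is an $x\in S_1$. Label the two fixed points $-\sigma$, give $x$ either sign, and label the remaining points $\sigma$. At least two points remain, so both labelings are realized. They are realized with the same $\omega$, which is impossible. Hence $S=S_2$.

Any third point of $S$ can be labeled $-\sigma$ together with the two fixed points, with the rest labeled $\sigma$. So all of $S$ lies on one line. Every labeling that uses $-\sigma$ at least twice can only be realized with this line. The first coordinates of $S$ are therefore nearly shattered in $J'$, and $|S|\le\Delta(J')$. ∎

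**Chains.** The *$\sigma$-chain* of $J$ is
$$J\triangleright_\sigma\big(J\triangleright_\sigma(\cdots\triangleright_\sigma J)\big),$$
with $a$ copies of $J$. By Lemma 4, forming the chain has these effects:

- the number of phases and the bound on $L_{-\sigma}$ are multiplied by $a$;
- the bound on $L_\sigma$ increases by at most $a$;
- a bound on $\Delta$ that is at least $3$ increases by at most $1$.

Start from $J_0$, form the $+$-chain $u$ times, and then form the $-$-chain $v$ times. The resulting scenario $I$ has $n=a^{u+v}$ phases, and
$$L_+(I)\le(ua+3)a^v,\qquad L_-(I)\le3a^u+va,\qquad\Delta(I)\le u+v+3,\qquad\pi(I)\le2\varepsilon n .$$
The last bound follows from Lemma 4(a), by induction on the number of phases.

The probability of winning any phase of $I$ is thus at most $2\varepsilon n^2=0.02$. A defender that wins no phase is broken or has a miss in every phase. Either way, it has $n$ misses or $F$ false alarms.

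**Return to the game.** Condition (2) gives $Q_\tau^{L_\tau(I)}\le T$, so $V_\pm(I)\le T/600$. By Markov's inequality, more than $T$ packets arrive with probability at most $1/300$.

Turn each world $\omega$ of $I$ into an instance by taking $c^*=\{c_\omega=+\}$ and conditioning $\mu^\omega_\tau$ on $\{c_\omega=\tau\}$. Under a suitable coupling, this changes one of the first $T$ packets with probability at most $T/P=0.01$. Stretch each phase so that the benign rate becomes $1$. The result is a Poisson schedule that does not depend on the world.

Any defender in the game with $\gamma=0$ can be simulated by a scenario defender, which draws the honeypot marks itself. The three failure probabilities sum to less than $0.05$. Averaging over worlds yields the required instance.

Finally, let $\mathcal C_{u,v}$ consist of all these sets $c^*$, for all triples $(a,F,T)$, on the disjoint union of their payload sets. This union is countable. A shattered set lies inside one signature, and hence inside one scenario. Every labeling of it that has a $+$ is realized within that scenario, so it is nearly shattered there. Its size is therefore at most $u+v+3$. ∎

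### A.5 Capacity Region – Proof of Corollary 1

For part 1, use Theorem 2 with $r=\lceil2(\ln T)^{1-\beta}\rceil$. Then $M=O((\ln T)^{2-\beta}\ln\ln T)$ and $T^{1/r}\le\sqrt F$. The false alarm bound is therefore below $F$ for large $T$, and the total failure probability is at most $(2r+4)/T$.

For part 2, fix an integer $N>\max\{3/\eta,\ 2/(1-\beta)\}$ and put
$$u=\lceil(1-\beta)N\rceil-1,\qquad v=N-2,\qquad a=\lfloor(\ln T)^{1/N}\rfloor .$$
The two terms in (2) are $O(a^{N-1}\ln a)$ and $O(a^u(\ln T)^\beta)$. Both are $o(\ln T)$, the second because $u/N<1-\beta$. So Theorem 3 applies to $\mathcal C_{u,v}$ for all large $T$.

Since $u+v\ge(2-\beta)N-3$, we have $n=\Omega((\ln T)^{2-\beta-3/N})$. For large $T$, this gives $pn/2\ge(\ln T)^{2-\beta-\eta}$ and $0.95-e^{-pn/8}\ge0.9$. ∎
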